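\documentclass[number]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rconv}{\mathcal{R}_{\mathrm{conv}}}
\newcommand{\Ropt}{\mathcal{R}_{\mathrm{opt}}}
\newcommand{\Rlin}{\mathcal{R}^{\mathrm{lin}}}
\newcommand{\Err}{\mathcal{E}_{\varepsilon}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}
\renewcommand{\thealg}{\Alph{alg}}

\begin{document}

\begin{frontmatter}

\title{Generalization Limits of Correcting Ensembles for Legacy Artificial Intelligence Systems: Lower Bounds and Matching Constructions}
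\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic separation theorems guarantee that a union of threshold nodes can isolate the recorded errors of an Artificial Intelligence (AI) system in an exponentially large sample. We determine how large such a correcting ensemble must be to remove errors on new data. In our model the data have $n$ independent components, and the errors depend on a fixed number of normalized additive scores, to which each component contributes $O(n^{-1/2})$. A node may threshold any sum of functions of single components. We prove that $\exp(o(\sqrt n))$ nodes are asymptotically no better than a rule that fires outside a \emph{convex} set of score values, whereas $\exp(O(\sqrt n))$ nodes come within any fixed tolerance of the optimal rule. If the errors fill a central band of half-width $\varepsilon$ of one score, with $Cn^{-1/2}\leq\varepsilon\leq c$, then halving the error rate with one ensemble takes $\exp(\Theta(\sqrt n/\varepsilon))$ nodes. The lower bounds cover half-spaces with arbitrary weights, and for binary components the constructions use half-spaces only. For linear scores and the uniform distribution in a cube, no number of half-spaces beats the convex rule in the limit. In a case study with a fixed band, the number of cascaded orthogonal pairs of hyperplanes needed for the same task is bounded independently of $n$.
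\end{abstract}

\end{frontmatter}

\section{Introduction}

Artificial Intelligence (AI) systems keep making mistakes after they have been put into service, and retraining them after each mistake is seldom affordable. An attractive alternative is to leave the legacy system as it is and to attach a corrector, a simple device that recognizes situations in which the system fails and overrides its response.

Tyukin, Gorban, Green and Prokhorov \cite{TGGP} build such correctors as ensembles of threshold nodes. Their Algorithm 1 clusters the recorded errors, assigns a linear discriminant to each cluster, and triggers a correction whenever at least one node fires. Their Algorithm 2 replaces every node by a cascaded pair of hyperplanes with orthogonal normals (see also \cite{OneTrial}). Both algorithms rest on stochastic separation theorems \cite{GT}: a random point of a high-dimensional product distribution can be cut off from exponentially many other points by an explicit hyperplane. Optimal forms of these theorems were later found for many distributions \cite{GGT}, and versions for clustered data are available too \cite{FewShot}.

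The guarantees of \cite{TGGP} concern the recorded sample. The ensembles, however, are also meant to remove systematic errors and to learn new tasks, and for this they must respond correctly to inputs that have not been recorded. In the experiment of \cite{TGGP} the performance on the test set levels off as nodes are added. It is natural to ask how far the guarantees could be extended to new data if the clustering, the weights and the thresholds were all chosen in the best possible way.

In this work we answer the question for product distributions in $\Real^n$ and for errors governed by a few additive scores in which no component dominates. There is a threshold at $\ln p\asymp\sqrt n$, where $p$ is the number of nodes. Below it, the best ensemble is asymptotically only as good as the best complement of a convex set in the space of scores (Theorem \ref{thm:barrier}). Above it, ensembles of additive nodes reach the optimal risk (Theorem \ref{thm:upper}), and for binary components these nodes are ordinary half-spaces. For errors that fill a narrow band we find the order of $\ln p$ as a function of both the dimension and the width of the band (Corollary \ref{cor:band}). The binary case is exceptional: if the components have a common law with at least three points in its support, then unions of half-spaces of any size stay a fixed distance away from a fixed band (Theorem \ref{thm:linear}).

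The closest earlier results belong to the theory of Boolean functions. O'Donnell and Wimmer \cite{OW} showed that approximating the majority function by a union of \emph{subcubes} takes $\exp(\Theta(\sqrt n))$ terms. Our construction adapts their use of Talagrand's random formulas \cite{Talagrand}. Their lower bound does not extend to half-spaces, since majority is itself a half-space. For unions of half-spaces, Kane's theorem \cite{Kane} bounds the average sensitivity by $O(\sqrt{n\ln p})$ and thus gives lower bounds for highly sensitive targets. Our targets are not of this kind: a band is an intersection of two half-spaces, and its average sensitivity is $O(\sqrt n)$. Gaussian comparison theorems \cite{HKM} require the weights of every node to be well spread, which we do not assume. The size $\exp(\Theta(\sqrt n))$ also arises in a different problem, the Gaussian approximation of a ball by polytopes \cite{DNS}. Finally, Black, Blais and Harms \cite{BBH} proved that certain truncated complements of slabs in $\{0,\pm1\}^n$ are far from convex, a precursor of part 2 of Theorem \ref{thm:linear}. To our knowledge, Theorem \ref{thm:barrier} and the lower bounds in Corollary \ref{cor:band} are new even for half-spaces on the uniform Boolean cube.

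Convexity cannot be used directly in the proofs, because \emph{every} subset of the Boolean cube is cut out by a polytope. Our main tool is a lemma stating that a point on which the ensemble fires and its random perturbations usually lie in \emph{one and the same} node. The lemma develops Kane's counting argument, a related refinement of which appears in \cite{OST}, and uses the random blocks of Peres \cite{Peres}. We then exchange coordinates among the perturbed points. This is a random form of the summability test of threshold logic \cite{Muroga}. It moves the scores by a prescribed amount while keeping at least one point inside the node.

Section \ref{sec:statement} describes the model. Section \ref{sec:results} gives the preliminaries, the lower bounds and the constructions. Section \ref{sec:case} applies them to a legacy classifier that misses one class, and Section \ref{sec:conclusion} lists what remains open. All proofs are collected in \ref{sec:proofs} and \ref{sec:pairs}.

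\section*{Notation}

We adopt these conventions:
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm;
\item $\one_A$ and $\one[A]$ denote the indicator of $A$, and $u_+=\max\{u,0\}$;
\item $A\triangle B$ is the symmetric difference, and $\conv A$ is the convex hull;
\item $E[\cdot]$ denotes expectation;
\item $\gamma$ is the standard Gaussian measure in $\Real^d$, and $\varphi$ is its density;
\item limits are taken as $n\to\infty$ unless another variable is named.
\end{itemize}

\section{Problem Statement}\label{sec:statement}

As in \cite{TGGP}, the state of the legacy system is represented by a random vector $\bfx=(x_1,\dots,x_n)$ with a product distribution.

\begin{assume}\label{as:product}
The components $x_j$ are independent, take values in $[-1,1]$ and have zero means. Their joint law $P=\nu_1\otimes\dots\otimes\nu_n$ may depend on $n$.
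\end{assume}

We model systematic errors by letting them depend on a few aggregate characteristics of the state, which we call \emph{scores}.

\begin{assume}\label{as:scores}
The vector of scores is $s(\bfx)=\sum_{j=1}^n\psi_j(x_j)$, where the Borel functions $\psi_j:[-1,1]\to\Real^d$ satisfy
\[
E[\psi_j(x_j)]=0,\qquad \sum_{j=1}^nE[\psi_j(x_j)\psi_j(x_j)^T]=I_d,\qquad \|\psi_j\|\leq\alpha:=\frac{\kappa}{\sqrt n}.
\]
The numbers $d$ and $\kappa\geq1$ do not depend on $n$.
\end{assume}
The scores are \emph{linear} if $\psi_j(u)=a_ju$ with $a_j\in\Real^d$. By the central limit theorem, the law of $s(\bfx)$ tends to $\gamma$.

We identify a node with the set on which it fires. A \emph{node} is a set of one of the two forms
\begin{align}
&\Big\{\bfx:\ \sum_{j=1}^nh_j(x_j)\geq c\Big\}, && h_j\ \mbox{real Borel functions},\ c\in\Real,\label{eq:additive}\\
&\big\{\bfx:\ D\bfx\neq0,\ \langle\bfw,D\bfx\rangle\geq c\|D\bfx\|\big\}, && D\ \mbox{a diagonal matrix},\ c>0.\label{eq:projected}
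\end{align}
We call nodes (\ref{eq:additive}) \emph{additive}. They include the \emph{linear} nodes $\{\langle\bfw,\bfx\rangle\geq c\}$, balls, axis-parallel ellipsoids, and \emph{boxes} $A_1\times\dots\times A_n=\{\sum_j\one_{A_j}(x_j)\geq n\}$. If every component takes only two values, each additive node coincides almost surely with a linear one. An \emph{ensemble} of size $p$ is a union $U$ of at most $p$ nodes.

Algorithm 1 of \cite{TGGP} without its optional projection onto the sphere produces linear nodes, however the preprocessing is estimated. With the projection it produces nodes (\ref{eq:projected}), provided that the thresholds are positive and the preprocessing uses the exact mean and covariance matrix.

We allow a fixed number $r$ of ensembles $U_1,\dots,U_r$. They may come from successive rounds of the algorithm or trigger different correcting actions. Let $\ell(z,\beta)\in[0,1]$ be the expected loss of the corrected system when $s(\bfx)=z$ and the ensembles respond with $\beta\in\{0,1\}^r$. We assume throughout that $\ell$ is Borel, does not depend on $n$, and is continuous in $z$ almost everywhere. The best risk on new data is
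\begin{equation}\label{eq:risk}
\Risk_n(p)=\inf E\big[\ell\big(s(\bfx),\one_{U_1}(\bfx),\dots,\one_{U_r}(\bfx)\big)\big],
\end{equation}
where the infimum is over ensembles of size $p$. We write $\Rlin_n(p)$ when only linear nodes are allowed, and $\Rlin_n(\infty)=\inf_p\Rlin_n(p)$. A lower bound on (\ref{eq:risk}) applies to every training procedure and every training set.

We compare (\ref{eq:risk}) with two quantities that do not involve $n$:
\begin{align*}
\Rconv&=\inf_{K_1,\dots,K_r}\int\ell\big(z,\one[z\notin K_1],\dots,\one[z\notin K_r]\big)\,d\gamma(z),\\
\Ropt&=\int\min_{\beta}\ell(z,\beta)\,d\gamma(z).
\end{align*}
Here $K_1,\dots,K_r$ range over closed convex subsets of $\Real^d$, including the empty set. The value $\Rconv$ is what can be achieved with hyperplanes drawn in the space of scores, and $\Ropt$ is the risk of an ideal corrector. We ask:
\begin{itemize}
\item[1)] how many nodes are needed before the high dimension of $\bfx$ gives any advantage over $\Rconv$, and
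\item[2)] how many nodes are enough to approach $\Ropt$?
\end{itemize}

\section{Main Results}\label{sec:results}

\subsection{Mathematical Preliminaries}\label{sec:prelim}

For Gaussian data, linear scores and linear nodes, the lower bound $\Rconv$ is elementary. The scores can be varied while all orthogonal directions are kept fixed, and the values for which no node fires form a convex set. A general product distribution admits no such motion. We replace it by a random one.

Let Assumptions \ref{as:product} and \ref{as:scores} hold. Fix an integer $m\geq1$ and put $q=1/(2m)$. For $t\in\Real^d$ with $\alpha\|t\|\leq q$ define the probability measures
\begin{equation}\label{eq:tilts}
\nu_j^t=\Big(1+\frac{\langle t,\psi_j\rangle}{q}\Big)\nu_j,\qquad P_t=\bigotimes_{j=1}^n\big(1+\langle t,\psi_j\rangle\big)\nu_j .
\end{equation}
Declare each coordinate \emph{free} independently with probability $q$, and draw every other coordinate from $\nu_j$. Let $\omega$ record the set of free coordinates and the values of the others. Let $Q_t^\omega$ be the law of the point obtained by filling the free coordinates with independent draws from $\nu_j^t$. The average of $Q_t^\omega$ over $\omega$ is exactly $P_t$, and the law of $\omega$ does not depend on $t$.

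Now take $t_1,\dots,t_L$, $L\geq2$, with $\alpha\|t_l\|\leq q$, and let $\bar t$ be their arithmetic mean. Given $\omega$, draw independent points $\bfy^l$ from $Q^\omega_{t_l}$. For each $j$ independently, apply a uniformly random cyclic shift to $(y_j^1,\dots,y_j^L)$ and call the result $(x_j^1,\dots,x_j^L)$. We call this construction the \emph{exchange coupling}. Since $\nu_j^t$ is affine in $t$, each $\bfx^l$ has conditional law $Q^\omega_{\bar t}$. Moreover, every function $h(\bfx)=\sum_jh_j(x_j)$ satisfies
\begin{equation}\label{eq:exchange}
h(\bfx^1)+\dots+h(\bfx^L)=h(\bfy^1)+\dots+h(\bfy^L).
\end{equation}

By the inequality of arithmetic and geometric means, a node (\ref{eq:projected}) is the union of the additive nodes
\begin{equation}\label{eq:pieces}
\Big\{\bfx:\ \langle\bfw,D\bfx\rangle-\frac{c}{2\rho}\|D\bfx\|^2\geq\frac{c\rho}{2}\Big\},\qquad\rho>0.
\end{equation}
We call these sets its \emph{pieces}. An additive node has one piece, itself. For an ensemble $U$ consider the event
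\[
\Bad=\{\bfx^1\in U,\ \mbox{and no piece of a node of $U$ contains all of}\ \bfx^1,\dots,\bfx^L\}.
\]
Identity (\ref{eq:exchange}) shows that
\begin{equation}\label{eq:key}
\mbox{if $\bfx^1\in U$ and $\Bad$ does not occur, then $\bfy^l\in U$ for some $l$.}
\end{equation}
The next lemma shows that $\Bad$ is unlikely when $m$ is large compared with $\ln p$.

\begin{lem}[A common node]\label{lem:common}
Let $U$ be an ensemble of size $p$, let $\chi$ be a Borel function with values in $[0,1]$, and suppose that $\mu=E[\chi(\bfx^1)\one_U(\bfx^1)]>0$. In the exchange coupling,
\[
E[\chi(\bfx^1)\one_{\Bad}]\leq\mu\sqrt{\frac{2L}{m}\ln\frac{pmL}{\mu}}+\sum_{l=2}^LE\big[\one_U(\bfx^1)\big(\chi(\bfx^1)-\chi(\bfx^l)\big)_+\big].
\]
\end{lem}
(See \ref{sec:proofs} for this proof and for the other proofs of this section.)

With $\chi\equiv1$, Lemma \ref{lem:common} and (\ref{eq:key}) yield convexity in the parameter $t$. The following statement converts it into convexity in the scores themselves.

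\begin{lem}\label{lem:transfer}
Let Assumptions \ref{as:product} and \ref{as:scores} hold, and let $U_1,\dots,U_r$ be Borel sets depending on $n$. Suppose that for every grid $T=\delta\mathbb{Z}^d\cap[-A,A]^d$, $\delta,A>0$, and all large $n$ there are jointly distributed random points $\bfx_t$, $t\in T$, a random vector $S\in\Real^d$, and convex hulls $K_1,\dots,K_r$ of random subsets of $T$, such that for all $t$ and $i$:
\begin{itemize}
\item[a)] the total variation distance between the law of $\bfx_t$ and $P_t$ tends to $0$;
\item[b)] $s(\bfx_t)-S-t\to0$ in probability;
\item[c)] $\one[\bfx_t\in U_i]=\one[t\notin K_i]$ with probability tending to $1$.
\end{itemize}
Then $\liminf E[\ell(s(\bfx),\one_{U_1}(\bfx),\dots,\one_{U_r}(\bfx))]\geq\Rconv$.
\end{lem}

\subsection{Lower bounds for correcting ensembles}\label{sec:lower}

\begin{thm}[Convexity barrier]\label{thm:barrier}
Let Assumptions \ref{as:product} and \ref{as:scores} hold. If $p_n\to\infty$ and $\ln p_n=o(\sqrt n)$, then
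\[
\Risk_n(p_n)\to\Rconv .
\]
If the scores are linear, then also $\Rlin_n(p_n)\to\Rconv$.
\end{thm}

\begin{rem}\normalfont
By a diagonal argument, for every $\delta>0$ there is $c>0$ such that $\Risk_n(e^{c\sqrt n})\geq\Rconv-\delta$ for all large $n$. A round of Algorithm 1 of \cite{TGGP} creates at most one node per recorded error. With a fixed number of rounds, the versions of the algorithm described in Section \ref{sec:statement} therefore need more than $e^{c\sqrt n}$ labelled errors to improve on $\Rconv$ by more than $\delta$.
\end{rem}

Errors of a working system are rare, so we also need a bound that remains informative when their probability is small. Let $d=1$, and suppose that the errors fill the band
\[
\Err=\{\bfx:\ |s(\bfx)|\leq\varepsilon\}.
\]
The \emph{precision} of $U$ is $P(\Err\mid U)$, the proportion of its responses that are justified. Its \emph{recall} is $P(U\mid\Err)$.

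\begin{thm}[Rare errors]\label{thm:precision}
Let Assumptions \ref{as:product} and \ref{as:scores} hold with $d=1$, and let $0<\varepsilon\leq1/2$. Every ensemble $U$ of size $p$ with $P(U\cap\Err)\geq1/n$ satisfies
\begin{equation}\label{eq:precision}
P(\Err\mid U)\leq C\varepsilon\Big(1+\frac{\ln p+\varepsilon^{-2}}{\sqrt n}\Big),
\end{equation}
where $C$ depends only on $\kappa$.
\end{thm}

For linear nodes and non-binary components, an obstruction remains at every size.

\begin{thm}[Any number of linear nodes]\label{thm:linear}\leavevmode
\begin{itemize}
\item[1)] Let $P$ be uniform in $[-1,1]^n$, and let the scores be linear and satisfy Assumption \ref{as:scores}. Then $\Rlin_n(\infty)\to\Rconv$.
\item[2)] Let the components be independent with a fixed common law $\nu$ on $[-1,1]$ that has mean $0$, variance $\sigma^2$ and at least three points in its support. Let $s(\bfx)=\sum_jx_j/(\sigma\sqrt n)$, and fix $\varepsilon>0$. There is $c=c(\nu,\varepsilon)>0$ such that, for all large $n$, every finite union $U$ of linear nodes satisfies $P(U\triangle\Err)\geq c$.
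\end{itemize}
\end{thm}

\subsection{Ensembles that attain the bounds}\label{sec:upper}

An intersection of two half-spaces is not in general a half-space, but an intersection of two boxes is a box. It is therefore enough to approximate one threshold of one score by a union of boxes. The procedure below is a version, for product distributions, of the random formulas of \cite{Talagrand}, \cite{OW}.

\begin{alg}[Random boxes]\label{alg:boxes}\normalfont
Input: a scalar score $s=\sum_j\psi_j$ satisfying Assumption \ref{as:scores}, a level $\theta\leq\kappa\sqrt n$, and a slope $\lambda>0$.
\begin{enumerate}
\item {\it Size.} Set $N=\lceil\exp(\lambda(\kappa\sqrt n-\theta))\rceil$.
\item {\it Sampling.} Draw independent exponential variables $\eta_{ij}$ with mean $1$, for $i\leq N$ and $j\leq n$.
\item {\it Nodes.} Set $B_i=\{\bfx:\ \psi_j(x_j)\geq\alpha-\eta_{ij}/\lambda\ \mbox{for all}\ j\}$.
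\item {\it Output.} Return $V=B_1\cup\dots\cup B_N$.
\end{enumerate}
\end{alg}

\begin{lem}\label{lem:boxes}
Let Assumption \ref{as:product} hold. For each fixed $\bfx\in[-1,1]^n$, the output of Algorithm \ref{alg:boxes} satisfies $\one_V(\bfx)\neq\one[s(\bfx)\geq\theta]$ with probability at most $2e^{-\lambda|s(\bfx)-\theta|}$. The expected value of $P(V\triangle\{s\geq\theta\})$ is at most $2/\lambda+4\alpha$.
\end{lem}

\begin{thm}[Matching constructions]\label{thm:upper}
Let Assumptions \ref{as:product} and \ref{as:scores} hold.
\begin{itemize}
\item[1)] For every $\delta>0$ there is $C$, depending only on $\delta$, $\ell$ and $\kappa$, such that
\[
\limsup\Risk_n(e^{C\sqrt n})\leq\Ropt+\delta .
\]
Moreover, $\Risk_n(p_n)\to\Ropt$ whenever $\ln p_n/\sqrt n\to\infty$.
\item[2)] Let $d=1$ and $10\alpha\leq\varepsilon\leq1/2$. For every $p\geq1$ there is an ensemble of size $p$ with recall at least $1/2$ and precision at least
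\[
c\min\Big\{1,\ \varepsilon\Big(1+\frac{\ln p}{\sqrt n}\Big)\Big\},\qquad c=c(\kappa)>0.
\]
\end{itemize}
These ensembles consist of boxes. If every component takes two values, they can be built from linear nodes.
\end{thm}

Theorems \ref{thm:barrier} and \ref{thm:upper} give the same answer, $\exp(\Theta(\sqrt n))$, to both questions of Section \ref{sec:statement} whenever $\Ropt<\Rconv$. For a band they can be supplemented by the following two-sided estimates.

\begin{cor}\label{cor:band}
Let Assumptions \ref{as:product} and \ref{as:scores} hold with $d=1$. There are $c,C>0$, depending only on $\kappa$, with the following properties.
\begin{itemize}
\item[1)] If $\max\{10\alpha,n^{-1/4}\}\leq\varepsilon\leq1/2$, then the supremum of the precision over ensembles of size $p$ with recall at least $1/2$ lies between $c$ and $C$ times $\min\{1,\varepsilon(1+\ln p/\sqrt n)\}$.
\item[2)] If $C/\sqrt n\leq\varepsilon\leq c$, then the least size $p$ of an ensemble with $P(U\triangle\Err)\leq P(\Err)/2$ satisfies
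\[
c\,\frac{\sqrt n}{\varepsilon}\leq\ln p\leq C\,\frac{\sqrt n}{\varepsilon}.
\]
\end{itemize}
If every component takes two values, both statements also hold for ensembles of linear nodes.
\end{cor}

\section{Learning a Class Missed by the Legacy System: a Case Study}\label{sec:case}

\subsection{Setup}

Let the components be independent with a fixed common law $\nu$ on $[-1,1]$ of mean $0$ and variance $\sigma^2>0$. Put $s(\bfx)=\sum_jx_j/(\sigma\sqrt n)$, so that $\kappa=1/\sigma$. The legacy system chooses between two classes according to the sign of $s(\bfx)$. It is right outside the band $\Err$. The points of the band belong to a third class, which the system does not know. We add one ensemble $U$, whose correcting action is to report the third class. The error rate of the corrected system is then $P(U\triangle\Err)$. We fix a sufficiently small $\varepsilon>0$ and let $n$ grow.

\subsection{Results}

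On the training sample the task is easy. Take $M$ independent points $\bfx_1,\dots,\bfx_M$. By \cite[Theorem 2]{TGGP}, the node $\{\langle\bfx,\bfx_i\rangle\geq n\sigma^2/2\}$ contains $\bfx_i$ and no other sample point, except with probability at most $M\exp(-\sigma^4n/8)$. Thus for $M\leq\exp(\sigma^4n/20)$, with probability tending to $1$, one node per error removes all recorded errors and creates no new ones in the sample.

On new data the outcome is different. Here $\ell(z,\beta)=|\beta-\one[|z|\leq\varepsilon]|$ and $\Ropt=0$. Put $g=\gamma([-\varepsilon,\varepsilon])$, and let $g\leq1/3$. If an interval $K$ contains $[-\varepsilon,\varepsilon]$, the corresponding rule misses every error. Otherwise it fires on a whole tail, of measure $(1-g)/2\geq g$. Hence $\Rconv=g$, which is the limiting error rate of the \emph{uncorrected} system. By Theorem \ref{thm:barrier}, an ensemble of $\exp(o(\sqrt n))$ nodes brings no asymptotic improvement at all.

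The cascaded pairs of \cite[Algorithm 2]{TGGP} are not subject to this barrier. Without the projection onto the sphere, and with exact whitening, such a pair is an intersection of two half-spaces with orthogonal normals. We call it an \emph{orthogonal pair}.

\begin{prop}\label{prop:pairs}
In the setting of this section, for every fixed $p\geq2$ there are unions $U$ of $p$ orthogonal pairs such that $\limsup P(U\triangle\Err)\leq C/\sqrt{\ln p}$, where $C$ is an absolute constant.
\end{prop}
(See \ref{sec:pairs}.)

Table \ref{tab:summary} combines Corollary \ref{cor:band}, part 1 of Theorem \ref{thm:linear} and Proposition \ref{prop:pairs}. In \cite{TGGP} the second hyperplane of a pair serves to discard sample points that the first one has captured by accident. In the present example it also changes which error sets an ensemble of bounded size can represent.

\begin{table}[h]
\centering
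\caption{Number of elements needed to halve the error rate on new data with one ensemble, for small fixed $\varepsilon$ and large $n$. The constants may depend on $\sigma$.}\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
Elements & Law $\nu$ & Number of elements\\
\hline
Nodes (\ref{eq:additive}) and (\ref{eq:projected}) & any & $\exp(\Theta(\sqrt n/\varepsilon))$\\
Linear nodes & two-point & $\exp(\Theta(\sqrt n/\varepsilon))$\\
Linear nodes & uniform on $[-1,1]$ & no number suffices\\
Orthogonal pairs & any & at most $\exp(O(\varepsilon^{-2}))$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Separating recorded errors and removing systematic errors place very different demands on a correcting ensemble. Under Assumptions \ref{as:product} and \ref{as:scores}, a fixed number of ensembles with $\exp(o(\sqrt n))$ nodes is asymptotically no better than convex rules in the space of scores, whatever the training method. The exponent $\sqrt n$ cannot be improved, either for additive nodes or for linear nodes on binary data.

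Our constructions use the scores. They show what ensembles can represent, and we do not claim that the algorithms of \cite{TGGP} find them. Three questions remain open: the limiting risk when $\ln p/\sqrt n$ tends to a positive constant, the best size for nodes (\ref{eq:projected}) alone on non-binary data, and the effect of projecting onto the sphere after empirical whitening.

\appendix

\section{Proofs of the theorems and auxiliary statements}\label{sec:proofs}

\subsection*{Proof of Lemma \ref{lem:common}}

{\it Step 1: the coupling is a random line in a grid.} The tuples $(x_j^1,\dots,x_j^L)$ are independent for different $j$. With probability $1-q$ the $j$-th tuple is constant, and its value has law $\nu_j$. With probability $q$ it is drawn from a law $\pi_j$ that is invariant under cyclic shifts and has marginals $\nu_j^{\bar t}$. Put
\[
\tilde\nu_j=\big(1-2(m-1)\langle\bar t,\psi_j\rangle\big)\nu_j .
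\]
This is a probability measure because $|\langle\bar t,\psi_j\rangle|\leq1/(2m)$. It satisfies
\begin{equation}\label{eq:mixture}
\frac12\tilde\nu_j+\frac12\Big(1-\frac1m\Big)\nu_j^{\bar t}=(1-q)\nu_j .
\end{equation}
Let $\xi_j=(\xi_j^1,\dots,\xi_j^L)$ be independent tuples. With probability $1/2$ the tuple $\xi_j$ is drawn from $\pi_j$, and otherwise it is constant with a value drawn from $\tilde\nu_j$. Give each coordinate $j$ an independent uniform colour $b(j)\in\{1,\dots,m\}$. For $z\in\{1,\dots,L\}^m$ let $\bfx(z)$ be the point with coordinates $\xi_j^{z_{b(j)}}$. The \emph{line} through $z$ in direction $b$ consists of the $L$ vectors that agree with $z$ outside position $b$.

Choose $z$ and $b$ uniformly and independently of everything else. List the points $\bfx(z')$ along the line in cyclic order, starting from $z'=z$. Independently for each $j$, the $j$-th coordinates of these points form a copy of $\xi_j$ with probability $1/m$. Otherwise they form a constant tuple whose value is distributed as $\xi_j^1$. By (\ref{eq:mixture}), the list has the law of $(\bfx^1,\dots,\bfx^L)$.

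{\it Step 2: patterns.} Fix the colours and the tuples. On the grid, a piece is given by an inequality $\sum_{b}H_b(z_b)\geq c$, where $H_b$ collects the coordinates of colour $b$. The \emph{pattern} of the piece is the vector $a\in\{1,\dots,L\}^m$ in which $a_b$ is the least minimizer of $H_b$.

For the pieces (\ref{eq:pieces}) of one node, each $H_b(l)$ is an affine function of $1/\rho$. The values of $1/\rho$ for which $a_b=l$ therefore form an interval. Each $b$ thus partitions $(0,\infty)$ into at most $L$ intervals, and the common refinement of these partitions has at most $m(L-1)+1\leq mL$ parts. Consequently, the set $\mathcal{A}$ of patterns of all pieces of $U$ has at most $pmL$ elements.

{\it Step 3: an inequality on each line.} Let $V=\{z:\bfx(z)\in U\}$, and write $\chi(z)$ for $\chi(\bfx(z))$. For $z\in V$ let $a(z)$ be the lexicographically first pattern of a piece containing $\bfx(z)$. For $z\in V$ put
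\[
g_b(z)=1-L\,\one[z_b=a(z)_b],\qquad \Delta_b(z)=\sum_{z'}\big(\chi(z)-\chi(z')\big)_+,
\]
where $z'$ runs over the line through $z$ in direction $b$. Put $g_b=\Delta_b=0$ outside $V$. Call a line \emph{covered} if a single piece contains $\bfx(z')$ for all its elements $z'$. We claim that, on every line in direction $b$,
\begin{equation}\label{eq:line}
\one[\mbox{the line is not covered}]\sum_z\chi(z)\one_V(z)\leq\sum_z\big(\chi(z)g_b(z)+\Delta_b(z)\big),
\end{equation}
with both sums taken over the line.

Call an element $z$ of the line an \emph{anchor} if $z\in V$ and $z_b=a(z)_b$. If there is no anchor, then $g_b=\one_V$ on the line, and (\ref{eq:line}) holds. Suppose that $z$ is an anchor, and take a piece with pattern $a(z)$ that contains $\bfx(z)$. Since $z_b$ minimizes $H_b$, this piece covers the line. In particular the line lies in $V$, and $a(z')\leq a(z)$ for all its elements $z'$. Two anchors would therefore have the same pattern and hence the same $b$-th coordinate, so the anchor is unique. It follows that
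\[
\sum_{z'}\chi(z')g_b(z')=\sum_{z'}\big(\chi(z')-\chi(z)\big)\geq-\Delta_b(z).
\]
The right-hand side of (\ref{eq:line}) is then non-negative, and its left-hand side is zero. This proves the claim.

{\it Step 4: averaging.} For $a\in\mathcal{A}$ let $G_a(z)=\sum_{b=1}^m(1-L\,\one[z_b=a_b])$. Average (\ref{eq:line}) over lines, directions, colours and tuples. By Step 1,
\begin{equation}\label{eq:averaged}
\begin{split}
E[\chi(\bfx^1)\one_{\Bad}]\leq{}&\frac1mE\big[\chi(z)\one_V(z)G_{a(z)}(z)\big]\\
&+\sum_{l=2}^LE\big[\one_U(\bfx^1)(\chi(\bfx^1)-\chi(\bfx^l))_+\big].
\end{split}
\end{equation}
For fixed $a$ and $\zeta>0$, the inequality $1-e^{-u}\geq u-u^2/2$, $u\geq0$, gives
\[
E[e^{\zeta G_a(z)}]=\Big(e^{\zeta}\Big(1-\frac{1-e^{-\zeta L}}{L}\Big)\Big)^m\leq e^{mL\zeta^2/2}.
\]
Let $\overline G$ be the mean of $G_{a(z)}(z)$ under the probability measure with density $\chi\one_V/\mu$. The set $\mathcal{A}$ does not depend on $z$, and $\chi\leq1$. Jensen's inequality therefore yields
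\[
e^{\zeta\overline G}\leq\frac1\mu E\Big[\sum_{a\in\mathcal{A}}e^{\zeta G_a(z)}\Big]\leq\frac{pmL}{\mu}\,e^{mL\zeta^2/2}.
\]
Optimizing over $\zeta$ gives $\overline G\leq\sqrt{2mL\ln(pmL/\mu)}$. The first term on the right of (\ref{eq:averaged}) equals $\mu\overline G/m$, and the lemma follows. $\square$

\subsection*{Proof of Lemma \ref{lem:transfer}}

Fix $A$ and $\delta$. Write $\beta(\bfx)=(\one_{U_1}(\bfx),\dots,\one_{U_r}(\bfx))$, and let $E_t$ denote expectation under $P_t$. We estimate
\[
J_n=\delta^d\sum_{t\in T}E_t\big[\varphi(s(\bfx))\,\ell(s(\bfx),\beta(\bfx))\big]
\]
in two ways.

The first estimate uses the standard expansion behind local asymptotic normality \cite{Vaart}. The density $\Lambda_t=\prod_j(1+\langle t,\psi_j\rangle)$ of $P_t$ with respect to $P$ satisfies $\Lambda_t\leq e^{\langle t,s\rangle}$ and
\[
\ln\Lambda_t=\langle t,s\rangle-\frac12\sum_j\langle t,\psi_j\rangle^2+O(n\alpha^3).
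\]
Under $P$, the sum has mean $\|t\|^2$ and variance $O(n\alpha^4)=o(1)$. Hence $\varphi(s)\Lambda_t-\varphi(s-t)$ is uniformly bounded and tends to $0$ in probability. Since the one-dimensional Gaussian density is unimodal and less than $1$, we have $\delta^d\sum_{t\in T}\varphi(z-t)\leq(1+\delta)^d$ for all $z$. Therefore
\begin{equation}\label{eq:Jupper}
J_n\leq(1+\delta)^dE[\ell(s(\bfx),\beta(\bfx))]+o(1).
\end{equation}

For the second estimate, conditions a) and b) with $t=0$ show that $S$ converges in law to a standard Gaussian vector $Z$. Thus $(s(\bfx_t),S+t)$ converges in law to $(Z+t,Z+t)$. Each of the finitely many functions $\varphi(\cdot)\ell(\cdot,\beta)$ is bounded and continuous almost everywhere. Its values at $s(\bfx_t)$ and at $S+t$ therefore differ by a quantity that tends to $0$ in mean. Using a) and c), we obtain
\begin{equation}\label{eq:Jsum}
J_n=E\Big[\delta^d\sum_{t\in T}F(S+t)\Big]+o(1),
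\end{equation}
where $F(z)=\varphi(z)\,\ell(z,\one[z\notin S+K_1],\dots,\one[z\notin S+K_r])$. By definition, $\int F\geq\Rconv$ for every realization.

Let $\mathcal{Q}=[-A/2,A/2]^d$. If $S\in\mathcal{Q}$, then $S+T$ contains all points of the lattice $S+\delta\mathbb{Z}^d$ that lie in $\mathcal{Q}$. The sum in (\ref{eq:Jsum}) is then at least a Riemann sum of $F\one_{\mathcal{Q}}$ with mesh $\delta$. This Riemann sum differs from $\int_{\mathcal{Q}}F$ by at most a number $\eta(\delta,A)$ that does not depend on $S$ or the $K_i$ and tends to $0$ as $\delta\to0$. Indeed, the functions $\one_{\mathcal{Q}}\,\varphi\,\ell(\cdot,\beta)$ are Riemann integrable. In addition, the cells that meet both $\mathcal{Q}$ and the boundary of a convex set have total volume $O(\delta)$, with a constant depending only on $A$ and $d$. Since $F\geq0$, it follows that
\[
\liminf J_n\geq\gamma(\mathcal{Q})\big(\Rconv-(1-\gamma(\mathcal{Q}))-\eta(\delta,A)\big).
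\]
Combine this with (\ref{eq:Jupper}), let $\delta\to0$, and then let $A\to\infty$. $\square$

\subsection*{Proof of Theorem \ref{thm:barrier}}

{\it Lower bound.} Take any ensembles $U_1,\dots,U_r$ of size $p_n$. We verify the conditions of Lemma \ref{lem:transfer}. Fix the grid $T$ and set $m=\lfloor1/(2\alpha A\sqrt d)\rfloor$. Then $m$ is of order $\sqrt n$, and $\alpha\|t\|\leq q$ for all $t\in T$. Generate one $\omega$ as in Section \ref{sec:prelim}, and draw each $\bfx_t$ from $Q_t^\omega$. Condition a) holds exactly.

Let $S$ be the sum of $\psi_j(x_j)$ over the coordinates that are not free. Then $s(\bfx_t)-S$ is a sum of independent vectors. Its mean is $\sum_jE[\psi_j\langle\psi_j,t\rangle]=t$, and the trace of its covariance matrix is at most $nq\alpha^2=\kappa^2q\to0$. This proves b).

To prove c), fix one of the ensembles, call it $U$, and put $f_\omega(t)=Q_t^\omega(U)$. Apply Lemma \ref{lem:common} with $\chi\equiv1$. Since $\mu^2\ln(1/\mu)\leq1$, for any fixed $L$ and $t_1,\dots,t_L\in T$ we obtain
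\begin{equation}\label{eq:badsmall}
E[\one_{\Bad}]\leq\sqrt{2L\big(1+\ln(p_nmL)\big)/m}\to0 .
\end{equation}
If $\mu=0$, this bound is trivial.

First take $L=2$ and $t_1=t_2=t$. Given $\omega$, the points $\bfx^1,\bfx^2$ are independent with law $Q_t^\omega$, and $\{\bfx^1\in U,\ \bfx^2\notin U\}\subset\Bad$. Hence $E[f_\omega(t)(1-f_\omega(t))]\to0$. With $\mathcal{C}_\omega=\{t\in T:f_\omega(t)<1/2\}$ this gives
\begin{equation}\label{eq:zeroone}
E\big[\,|f_\omega(t)-\one[t\notin\mathcal{C}_\omega]|\,\big]\to0\qquad\mbox{for all}\ t\in T.
\end{equation}

Next fix $\mathcal{C}\subset T$ and $t\in(T\cap\conv\mathcal{C})\setminus\mathcal{C}$. As $T$ lies in a lattice, $t$ is a convex combination of points of $\mathcal{C}$ with rational coefficients. It is thus the mean of some $t_1,\dots,t_L\in\mathcal{C}$, with repetitions allowed and with $L$ independent of $n$. Conditioning (\ref{eq:key}) on $\omega$ and using (\ref{eq:badsmall}), we find
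\[
E\Big[\Big(f_\omega(t)-\sum_{l=1}^Lf_\omega(t_l)\Big)_+\Big]\leq E[\one_{\Bad}]\to0 .
\]
By (\ref{eq:zeroone}), the left-hand side is at least the probability of $\{\mathcal{C}_\omega=\mathcal{C}\}$ minus $o(1)$. This probability therefore tends to $0$. There are finitely many pairs $(\mathcal{C},t)$, so $\mathcal{C}_\omega=T\cap\conv\mathcal{C}_\omega$ with probability tending to $1$. Together with (\ref{eq:zeroone}), this proves c) for $K=\conv\mathcal{C}_\omega$.

Applying Lemma \ref{lem:transfer} to ensembles whose risk is within $1/n$ of the infimum gives $\liminf\Risk_n(p_n)\geq\Rconv$.

{\it Upper bound.} Every closed convex set is a decreasing intersection of polyhedra. The infimum defining $\Rconv$ may therefore be taken over polyhedra. Up to a Gaussian null set, the complement of a polyhedron is a finite union of sets $\{z:\langle u,z\rangle\geq c\}$. Each set $\{\bfx:\langle u,s(\bfx)\rangle\geq c\}$ is an additive node, and it is linear if the scores are linear. The resulting ensembles have size independent of $n$. By the central limit theorem, their risk tends to the risk of the polyhedra. Since $p_n\to\infty$ and $\Risk_n\leq\Rlin_n$, both assertions follow. $\square$

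\subsection*{Proof of Theorem \ref{thm:precision}}

All constants in this proof depend only on $\kappa$. The right-hand side of (\ref{eq:precision}) is at least $2Cn^{-1/4}$, so we may assume that $n$ is large. Put
\[
m=\big\lceil C_1(\sqrt n+\ln p+\varepsilon^{-2})\big\rceil,\qquad q=\frac1{2m},\qquad\tau=\frac q\alpha,
\]
where $C_1\geq1$ will be chosen below. Then $q\leq n^{-1/2}$ and $\tau\leq q\sqrt n\leq1$. Let $W(u)=e^{-|u|/\varepsilon}$ and $\chi(\bfx)=W(s(\bfx))$, so that
\[
\mu=E[\chi\one_U]\geq e^{-1}P(U\cap\Err)\geq\frac1{en}.
\]
For $0\leq t\leq\tau$ use the exchange coupling with $L=2$, $t_1=t$ and $t_2=-t$. Denote its points $\bfx^1,\bfx^2,\bfy^1,\bfy^2$ by $\bfx,\bfx',\bfy^+,\bfy^-$. The law of $\bfx$ is $P$, and the law of $\bfy^\pm$ is $P_{\pm t}$. Set
\[
\Delta_\pm=s(\bfy^\pm)-s(\bfx)\mp t,\qquad\Delta=|\Delta_+|+|\Delta_-|.
\]
By (\ref{eq:exchange}), $s(\bfx')-s(\bfx)=\Delta_++\Delta_-$.

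{\it Step 1: the size of $\Delta$.} Write $v_j=E[\psi_j^2]$, and abbreviate $\psi_j(x_j)$ to $\psi_j$. Let $\mathcal{G}$ be the set of $\bfx$ such that
\[
|s(\bfx)|\leq n^{1/4},\qquad\Big|\sum_j\psi_j^2-1\Big|\leq n^{-1/4},\qquad\Big|\sum_jv_j\psi_j\Big|\leq\alpha n^{-1/4}.
\]
Hoeffding's inequality gives $1-P(\mathcal{G})\leq6e^{-c\sqrt n}$.

Given $\bfx$, the point $\bfy^+$ is obtained as follows. Independently for each $j$, with probability $(q-t\psi_j)/2\leq q$, the coordinate $x_j$ is replaced by a fresh draw from $\nu_j^t$. The mean of the function $\psi_j$ under $\nu_j^t$ is $tv_j/q$. Since $\sum_jv_j=1$,
\begin{align*}
E[\Delta_+\mid\bfx]&=\frac12\sum_j(q-t\psi_j)\Big(\frac{tv_j}{q}-\psi_j\Big)-t\\
&=\frac t2\Big(\sum_j\psi_j^2-1\Big)-\frac q2\,s(\bfx)-\frac{t^2}{2q}\sum_jv_j\psi_j .
\end{align*}
On $\mathcal{G}$ the absolute value of this expression is at most $tn^{-1/4}+qn^{1/4}/2\leq2qn^{1/4}\leq2\sqrt q$. The conditional variance of $\Delta_+$ is at most $nq(2\alpha)^2=4\kappa^2q$. The same bounds hold for $\Delta_-$, so $E[\Delta\mid\bfx]\leq8\kappa\sqrt q$ on $\mathcal{G}$. Consequently, if $C_1$ and $n$ are large enough,
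\begin{equation}\label{eq:Gamma}
\Gamma:=E\big[\chi(\bfx)\one_U(\bfx)\min\{1,\Delta/\varepsilon\}\big]\leq\frac{8\kappa\sqrt q}{\varepsilon}\,\mu+6e^{-c\sqrt n}\leq\frac\mu8 .
\end{equation}

{\it Step 2: moving the mass.} We have $W(u+u')\geq W(u)e^{-|u'|/\varepsilon}$. Hence each of the three numbers $\chi(\bfx')$, $W(s(\bfy^+)-t)$ and $W(s(\bfy^-)+t)$ is at least $\chi(\bfx)(1-\min\{1,\Delta/\varepsilon\})$. Lemma \ref{lem:common} gives, for large $C_1$,
\[
E[\chi(\bfx)\one_{\Bad}]\leq\mu\sqrt{\frac{4\ln(2epmn)}{m}}+\Gamma\leq\frac\mu4+\Gamma .
\]
By (\ref{eq:key}),
\begin{align*}
\chi(\bfx)\one_U(\bfx)\leq{}&\chi(\bfx)\one_{\Bad}+\chi(\bfx)\one_U(\bfx)\min\{1,\Delta/\varepsilon\}\\
&+\one_U(\bfy^+)W(s(\bfy^+)-t)+\one_U(\bfy^-)W(s(\bfy^-)+t).
\end{align*}
Taking expectations and using (\ref{eq:Gamma}), we obtain
\begin{equation}\label{eq:moved}
\frac\mu2\leq E_t[\one_UW(s-t)]+E_{-t}[\one_UW(s+t)]\qquad\mbox{for all}\ t\in[0,\tau].
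\end{equation}

{\it Step 3: integration.} For $|t|\leq\tau\leq1$ and $\varepsilon\leq1/2$, the density of $P_t$ with respect to $P$ is at most $e^{ts}\leq e^{1+|s-t|/(2\varepsilon)}$. Integrating (\ref{eq:moved}) over $t$ gives
\[
\frac{\tau\mu}{2}\leq e\,E\Big[\one_U\int_{\Real}e^{-|s-t|/(2\varepsilon)}\,dt\Big]=4e\,\varepsilon P(U).
\]
Thus $P(U\cap\Err)\leq e\mu\leq16e^2\,m\alpha\,\varepsilon P(U)$. Substituting the values of $m$ and $\alpha$ yields (\ref{eq:precision}). $\square$

\subsection*{Proof of Theorem \ref{thm:linear}}

1) The upper bound follows from Theorem \ref{thm:barrier}. For the lower bound we apply Lemma \ref{lem:transfer} to arbitrary finite unions $U_i$ of linear nodes. Here $\psi_j(u)=a_ju$ with $\|a_j\|\leq\alpha$ and $\sum_ja_ja_j^T=3I_d$. Draw $\bfx$ from $P$, put $S=s(\bfx)$, and define $\bfx_t$ by
\[
(\bfx_t)_j=x_j+\langle t,a_j\rangle\frac{1-x_j^2}{2}.
\]
For large $n$ this formula is an increasing bijection of $[-1,1]$ with derivative $1-\langle t,a_j\rangle x_j$. The density of $(\bfx_t)_j$ with respect to the uniform law is therefore $1+\langle t,a_j\rangle u+O(1/n)$ at the point $u$. Its $\chi^2$-divergence from the $j$-th factor of $P_t$ is $O(n^{-2})$. The divergence between the two products is then $O(1/n)$, which proves a).

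The vector $s(\bfx_t)-S=\sum_ja_j\langle t,a_j\rangle(1-x_j^2)/2$ has mean $t$, and its covariance matrix has trace $O(n\alpha^4)=o(1)$. This proves b). Finally, $t\mapsto\bfx_t$ is affine and the complement of $U_i$ is convex. Thus c) holds with certainty for $K_i=\conv\{t\in T:\bfx_t\notin U_i\}$.

2) Choose intervals $I_-,I_0,I_+\subset[-1,1]$ of positive $\nu$-measure, ordered from left to right and separated by gaps of length at least $2\delta>0$. Let $\nu_\pm$ be $\nu$ conditioned on $I_\pm$. For $u\in I_0$ let $\pi_u^+$ and $\pi_u^-$ be the mixtures of $\nu_-$ and $\nu_+$ with means $u+\delta$ and $u-\delta$. Each has variance at least $\delta^2$.

Draw $\bfx$ from $P$. Select each coordinate with $x_j\in I_0$ independently with probability $q'=3\varepsilon\sigma/(\delta\nu(I_0)\sqrt n)$. On the selected coordinates draw $y_j^+$ and $y_j^-$ independently from $\pi_{x_j}^+$ and $\pi_{x_j}^-$. On the others put $y_j^\pm=x_j$. This coupling has three properties.

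First, $s(\bfy^\pm)-s(\bfx)$ has mean $\pm3\varepsilon$ and variance at most $4q'/\sigma^2\to0$. The probability that $\bfx$ and at least one of $\bfy^\pm$ both lie in $\Err$ is therefore $o(1)$.

Second, the density of $y_j^\pm$ with respect to $\nu$ is $1+O(q')$ uniformly. The density of $\bfy^\pm$ with respect to $P$ thus has second moment $(1+O(q'^2))^n\leq C$, where $C=C(\nu,\varepsilon)$. By the Cauchy--Schwarz inequality, $\bfy^\pm$ falls in a Borel set $B$ with probability at most $\sqrt{CP(B)}$.

Third, fix $\bfx\in U$, a node $\{\langle\bfw,\cdot\rangle\geq c\}$ of $U$ that contains it, and the selected coordinates. On these coordinates the variables $\zeta_j=y_j^++y_j^--2x_j$ are independent and centred, with $|\zeta_j|\leq4$ and $E[\zeta_j^2]\geq2\delta^2$. Hence $Z=\sum_jw_j\zeta_j$ satisfies $E[Z^4]\leq8\delta^{-2}(E[Z^2])^2$. If $Z$ is not almost surely zero, the inequalities of Cauchy--Schwarz and H\"older show that $Z>0$ with probability at least
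\[
\frac{(E[Z_+])^2}{E[Z^2]}=\frac{(E[|Z|])^2}{4E[Z^2]}\geq\frac{(E[Z^2])^2}{4E[Z^4]}\geq\frac{\delta^2}{32}.
\]
So in all cases $Z\geq0$ with probability at least $\delta^2/32$. On that event the node contains $\bfy^+$ or $\bfy^-$.

Together these properties give, uniformly in $U$,
\[
\frac{\delta^2}{32}P(U\cap\Err)\leq2\sqrt{CP(U\setminus\Err)}+o(1).
\]
Since $P(\Err)$ has a positive limit, $P(U\triangle\Err)$ cannot tend to $0$ along any sequence of dimensions and ensembles. $\square$

\subsection*{Proof of Lemma \ref{lem:boxes}}

A fixed point $\bfx$ belongs to $B_i$ with probability
\[
\prod_je^{-\lambda(\alpha-\psi_j(x_j))}=e^{\lambda(s(\bfx)-\kappa\sqrt n)}.
\]
Since $\theta\leq\kappa\sqrt n$, we have $N\leq2e^{\lambda(\kappa\sqrt n-\theta)}$. If $s(\bfx)<\theta$, the union bound shows that $\bfx\in V$ with probability at most $2e^{\lambda(s(\bfx)-\theta)}$. If $s(\bfx)\geq\theta$, independence shows that $\bfx\notin V$ with probability at most $\exp(-e^{\lambda(s(\bfx)-\theta)})\leq e^{-\lambda(s(\bfx)-\theta)}$. This is the first assertion.

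The Berry--Esseen inequality for independent summands holds with a constant smaller than $1$ \cite{Shevtsova}. The distribution function of $s(\bfx)$ therefore differs from the standard normal one by at most $\sum_jE[|\psi_j|^3]\leq\alpha$. In particular, for any real $\theta$ and $u\geq0$,
\begin{equation}\label{eq:BE}
P(|s-\theta|\leq u)\leq u+2\alpha,\qquad\mbox{and}\qquad P(\Err)\geq\frac\varepsilon2\ \ \mbox{if}\ \ 10\alpha\leq\varepsilon\leq\frac12 .
\end{equation}
Hence
\[
E[e^{-\lambda|s-\theta|}]=\int_0^\infty\lambda e^{-\lambda u}P(|s-\theta|\leq u)\,du\leq\frac1\lambda+2\alpha,
\]
which gives the second assertion. $\square$

\subsection*{Proof of Theorem \ref{thm:upper}}

1) Let $\beta^\ast(z)$ be the lexicographically first minimizer of $\ell(z,\cdot)$. Approximate each Borel set $\{z:\beta_i^\ast(z)=1\}$ in Gaussian measure by a finite union $Y_i$ of bounded closed rectangles. The approximation can be made so close that the rule $(\one_{Y_1},\dots,\one_{Y_r})$ has Gaussian risk at most $\Ropt+\delta/2$. By the central limit theorem, the same bound holds for the limiting risk of this rule under $P$.

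Let $k$ be the total number of rectangles. The preimage of a rectangle under $s$ is an intersection of $2d$ sets of the form $\{\pm s_i\geq\theta\}$, where $s_i$ is a component of $s$ and $\theta$ is fixed. By Lemma \ref{lem:boxes}, for large $n$ each such set can be replaced by a union of at most $\exp(2\lambda\kappa\sqrt n)$ boxes, with error at most $2/\lambda+4\alpha$. Expanding the intersections gives ensembles of at most $k\exp(4d\lambda\kappa\sqrt n)$ boxes. Their responses differ from the rule with probability at most $2dk(2/\lambda+4\alpha)$. A sufficiently large fixed $\lambda$ gives the first assertion. The second follows because $\Risk_n(p)\geq E[\min_\beta\ell(s(\bfx),\beta)]\to\Ropt$.

2) If $\ln p\leq20\sqrt n$, let $U$ be the whole cube. Its recall is $1$, and its precision is at least $\varepsilon/2$ by (\ref{eq:BE}). This is the required bound in this range.

Otherwise put $\lambda=(\ln p-10)/(3\kappa\sqrt n)\geq\ln p/(6\kappa\sqrt n)$. Run Algorithm \ref{alg:boxes} with $\theta=-\varepsilon-4/\lambda$ for each of the scores $s$ and $-s$, and let $U$ be the intersection of the two outputs. It is a union of at most
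\[
4\exp(2\lambda\kappa\sqrt n+2\lambda\varepsilon+8)\leq\exp(10+3\lambda\kappa\sqrt n)=p
\]
boxes. By Lemma \ref{lem:boxes}, a point of $\Err$ is missed with probability at most $4e^{-4}<1/10$. By the same lemma and (\ref{eq:BE}), the expected value of $P(U)$ is at most
\[
(\varepsilon+4/\lambda+2\alpha)+2(2/\lambda+4\alpha)\leq2\varepsilon+8/\lambda .
\]
By Markov's inequality, with probability at least $1-1/5-1/2>0$ the recall is at least $1/2$ and $P(U)\leq4\varepsilon+16/\lambda$. For such a realization the precision is at least
\[
\frac{\varepsilon/4}{4\varepsilon+16/\lambda}\geq\frac1{80}\min\{1,\varepsilon\lambda\},
\]
as required. $\square$

\subsection*{Proof of Corollary \ref{cor:band}}

In both parts we may assume $10\alpha\leq\varepsilon\leq1/2$. By (\ref{eq:BE}), an ensemble with recall at least $1/2$ has $P(U\cap\Err)\geq\varepsilon/4\geq1/n$, so Theorem \ref{thm:precision} applies to it.

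1) If $\varepsilon\geq n^{-1/4}$, then $\varepsilon^{-2}/\sqrt n\leq1$. The claim follows from Theorem \ref{thm:precision} and part 2 of Theorem \ref{thm:upper}.

2) If $P(U\triangle\Err)\leq P(\Err)/2$, then both the recall and the precision of $U$ are at least $1/2$. For suitable constants in the range of $\varepsilon$, the two terms of (\ref{eq:precision}) that do not contain $p$ add up to at most $1/4$. The remaining term is then at least $1/4$, which gives the lower bound on $\ln p$.

For the upper bound we may assume $\varepsilon\geq64\alpha$. Run Algorithm \ref{alg:boxes} for $s$ and $-s$ with $\theta=-\varepsilon$ and $\lambda=32/\varepsilon$, and intersect the outputs. The result is a union of at most $4\exp(64\kappa\sqrt n/\varepsilon+64)$ boxes. By Lemma \ref{lem:boxes}, some realization has
\[
P(U\triangle\Err)\leq4/\lambda+8\alpha\leq\varepsilon/4\leq P(\Err)/2 .
\]
All ensembles constructed here consist of boxes, which proves the statement about two-valued components. $\square$

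\section{Single nodes vs cascaded pairs}\label{sec:pairs}

We prove Proposition \ref{prop:pairs}. Let $\bfv_0=(1,\dots,1)/\sqrt n$. For $n\geq2p$ choose $p$ disjoint groups of $2\lfloor n/(2p)\rfloor$ coordinates. Let $\bfv_i$ be a unit vector supported on the $i$-th group, whose non-zero entries have equal absolute values and sum to zero. The vectors $\bfv_0,\dots,\bfv_p$ are orthonormal.

Let $Z_0,\dots,Z_p$ be independent standard Gaussian variables, and put $Z_\ast=\max_{1\leq i\leq p}Z_i$ and $\theta=E[Z_\ast]$. Define
\[
U=\bigcup_{i=1}^p\big\{\bfx:\ \langle\bfv_i+\bfv_0,\bfx\rangle\geq\sigma(\theta-\varepsilon),\ \ \langle\bfv_i-\bfv_0,\bfx\rangle\geq\sigma(\theta-\varepsilon)\big\}.
\]
Each term is an orthogonal pair, because $\langle\bfv_i+\bfv_0,\bfv_i-\bfv_0\rangle=0$. Equivalently,
\[
U=\Big\{\bfx:\ |s(\bfx)|\leq\varepsilon+\max_{1\leq i\leq p}\frac{\langle\bfv_i,\bfx\rangle}{\sigma}-\theta\Big\}.
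\]
By the central limit theorem in $\Real^{p+1}$, $P(U\triangle\Err)$ tends to the probability that $|Z_0|$ lies between $\varepsilon$ and $\varepsilon+Z_\ast-\theta$. The density of $|Z_0|$ is less than $1$, and $Z_0$ is independent of $Z_\ast$. This probability is therefore at most $E[|Z_\ast-\theta|]$. The variance of the maximum of $p\geq2$ independent standard Gaussian variables is at most $C^2/\ln p$ for an absolute constant $C$ (see e.g. \cite{Chatterjee}). Hence $E[|Z_\ast-\theta|]\leq C/\sqrt{\ln p}$. $\square$

\end{document}
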